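# Tight Sum–Product Lower Bounds for the Joint Distribution of Order Statistics on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The spilling algorithm of Galgana, Greenwald and Oyakawa computes the joint cumulative distribution function (cdf) of $d$ order statistics of $n$ dependent variables using only additions and multiplications. We determine how far algorithms of this kind can improve on it. Let $\Pi=\prod_j(1+\delta_j)$, where $\delta_1,\dots,\delta_{d+1}$ are the gaps into which the chosen ranks divide $n$. Consider time-inhomogeneous Markov chains of fixed order $b$ with $H\ge C\log^3\Pi$ values between consecutive thresholds, where $C$ is an absolute constant. For every $d$ and every choice of ranks, the smallest sum–product circuit has size $H^{b+1}\Pi$, up to factors polylogarithmic in $\Pi$. The lower bound is unconditional and holds for approximation within any finite factor. For fixed $d\ge2$, fixed $H$ and evenly spaced ranks, we also treat every graph of bounded pathwidth. Up to polylogarithmic factors, we find the circuit size needed for randomized one-sided approximation of the unnormalized cdf. It is governed by the component sizes left after deleting a few vertices.

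## 1 Introduction

Given real random variables $X_1,\dots,X_n$, write $X_{(1)}\le\dots\le X_{(n)}$ for their sorted values. Joint probabilities of these order statistics are needed in multiple testing, queue inference and risk management, where the variables are often dependent.

Boncelet [2] computed such probabilities by tracking how many variables fall between consecutive thresholds. Galgana, Greenwald and Oyakawa [1] compressed his tables by letting surplus variables spill into the next interval. Suppose each interval is divided into $H$ parts, and at most $b$ earlier variables must be remembered at any time. Their running time is then $O\big(n(Hd)^{2b+1}\prod_{j\le d}(1+\delta_j)\big)$, where $\delta_j$ is the $j$th gap between ranks. A different dynamic program could use other tables, merge groups of variables recursively, or mix many visiting orders. We ask how much it could gain.

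**Main Contribution.** We prove two lower bounds for sum–product circuits, which cover all of these possibilities. Both are tight up to polylogarithmic factors.

1. For time-inhomogeneous Markov chains of fixed order $b$, with $H\ge C\log^3\Pi$, the optimal size is $H^{b+1}\Pi$ (Theorem 1). Here $d$ may grow with $n$ and the ranks are arbitrary. Thus the exponent $2b+1$ can be lowered to $b+1$, but the product of the gaps is necessary.
2. For fixed $d\ge2$, fixed $H\ge1$ and evenly spaced ranks, a graph parameter $\Phi(G)$ gives the cost of randomized one-sided approximation of the unnormalized cdf on every graph of bounded pathwidth (Theorem 2). If such a graph is connected and has bounded degree, the spilling algorithm is optimal even for this easier task.

The quantity to be computed is the following.

**Definition 1.** For ranks $1\le c_1<\dots<c_d\le n$ and thresholds $t_1<\dots<t_d$, the *joint cdf* is $\Pr(X_{(c_j)}\le t_j\text{ for all }j)$. With $c_0=0$ and $c_{d+1}=n$, put
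$$\delta_j=c_j-c_{j-1},\qquad \Pi=\prod_{j=1}^{d+1}(1+\delta_j).$$

Note that $d\le\log_2\Pi\le\min\{n,(d+1)\log_2(n+1)\}$.

Section 2 restates the problem with balls and bins and defines the circuits. Section 3 reviews the spilling algorithm and the standard lower bound tools. Section 4 treats Markov chains, Section 5 treats general graphs, and Section 6 lists what remains open.

## 2 The Combinatorial Problem

The thresholds cut the line into $r=d+1$ *bins*. Each variable, or *ball*, takes one of $H$ values in each bin; these correspond to the micro-bins of [1]. A *state* is a pair in $Q=[r]\times[H]$, consisting of a bin and a *label*. Put $q=rH$.

For a *configuration* $x\in Q^n$ we use the following terms.

- For $S\subseteq[n]$, the vector $N_S(x)\in\mathbb Z^r$ counts the balls of $S$ in each bin.
- $x$ is *legal* if bins $1,\dots,j$ hold at least $c_j$ balls for every $j\le d$. This is the event in Definition 1.
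- $x$ is *tight* if $N_{[n]}(x)=\delta=(\delta_1,\dots,\delta_r)$. Tight configurations are legal.

A dependence structure is a family of subsets of $[n]$, called *factors*, in which each ball $i$ *owns* a different factor $e_i\ni i$. There is an input variable $w_e(y)$ for each factor $e$ and each $y\in Q^e$. Define
$$w^x=\prod_e w_e(x|_e),\qquad F=\sum_{x\text{ legal}}w^x .$$
We use two structures.

- In a *chain of order* $b\ge1$, the factors are $e_i=\{\max(1,i-b),\dots,i\}$. An input is *stochastic* if each $w_{e_i}$ is a conditional distribution of ball $i$ given the other balls of $e_i$. Then $F$ is the joint cdf.
- On a *graph* $G$ with vertex set $[n]$, the factors are the sets $e_i=\{i\}$ and the edges. The inputs are the nonnegative potentials of a Markov random field, and $F$ is the joint cdf times the partition function.

**Definition 2.** A *sum–product circuit*, or simply *circuit*, is a directed acyclic graph with one output, whose leaves are variables or positive constants and whose gates add or multiply two arguments. Its *size* is its number of gates.

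These are also called monotone arithmetic circuits. A circuit may depend arbitrarily on the ranks, on $H$ and on the dependence structure.

## 3 Related Works

We first record the upper bound that we will match, and then the classical method on which the lower bounds build.

### 3.1 Galgana, Greenwald and Oyakawa's Algorithm

Give bin $j\le d$ capacity $\delta_j$. A ball thrown into a full bin moves right until it finds room or reaches bin $r$. A configuration is legal exactly when the first $d$ bins end up full [1]. Indeed, balls only move right, so full bins imply legality. Conversely, if $j$ is the first bin that is not full, then no ball has left bins $1,\dots,j$, so fewer than $c_j$ were thrown into them.

Say that $G$ has *pathwidth at most* $b$ if its vertices can be ordered so that every prefix has at most $b$ vertices with a neighbor outside the prefix. These vertices form the boundary sets of [1]. Careful counting gives the following version of their algorithm.

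**Proposition 1.** For a chain of order $b$, $F$ has a circuit of size at most $2q^{b+1}\Pi$. For a graph of pathwidth at most $b$, it has one of size $O((b+1)q^{b+1}\Pi)$.

*Proof.* After $i$ balls, record the occupancies $\kappa$ of the first $d$ bins, together with the states of the last $b$ balls (or of the boundary set). Only pairs $(i,\kappa)$ with $0\le i-\sum_j\kappa_j\le n-c_d$ can arise from legal configurations, and there are $\Pi$ such pairs. Each table entry has $q$ successors. A transition costs one multiplication and one addition in a chain, and $O(b+1)$ gates on a graph. ∎

For independent variables, Kiah, Vardy and Yao [3] obtained $O(n^{d+1})$ operations for fixed $d$ using trellises. They also constructed minimal trellises for permanents with repeated rows. Their minimality concerns algorithms that read the variables in one fixed order.

### 3.2 Jerrum and Snir's Insight

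Jerrum and Snir [4] determined the number of multiplications that sum–product circuits need for the permanent. This yields an exponential lower bound for our problem when $d=n$. Without count constraints, Komarath, Pandey and Rahul [7] showed that the monotone complexity of homomorphism polynomials of a fixed graph is governed by its treewidth. Width-based bounds for other dynamic programs appear in [8, 9]. We know of no published bound that gives the product of arbitrary gaps.

The next two lemmas adapt standard arguments from [4]; see also [5, 6].

**Lemma 1.**

(a) Replace each variable $w$ of a circuit $f$ by $0$, by $\varepsilon^a w$ for some integer $a\ge0$, or by a quantity tending to $1$ as $\varepsilon\to0$. Unless the result is identically zero, there are an integer $k$ and a nonzero circuit $f_0$, no larger than $f$, such that $\varepsilon^{-k}f\to f_0$ at every positive point.

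(b) Let $f,h$ be polynomials with nonnegative coefficients, with $h$ multilinear. If $f\le\Lambda h$ at every positive point, for some constant $\Lambda$, then every monomial of $f$ occurs in $h$.

*Proof.* For (a), delete the gates that vanish and proceed from the leaves. Orders in $\varepsilon$ add at a product gate. At a sum gate, keep only the arguments of least order.

For (b), the convex hull of a set of $0/1$ vectors contains no other integer points. So the exponent of a monomial absent from $h$ exceeds all exponents of $h$ under some linear functional $\ell$. Substituting $w_i=t^{\ell_i}$ and letting $t\to\infty$ shows that this monomial is absent from $f$. ∎

A *parse tree* is obtained by unfolding a circuit from its output, keeping one argument of each sum and both arguments of each product. Nothing cancels, so the monomials of the output are exactly those of the parse trees.

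Call a circuit *tight* if each of its monomials is $w^x$ for a tight $x$. In a parse tree of such a circuit, a product gate $g$ divides the factors into three classes: those below its left argument, those below its right argument, and the rest. Let $A,B,C$ be the sets of balls whose own factors lie in these classes; we call them the *parts* of $g$. Let $Z$ be the set of balls that belong to factors of two different classes.

**Lemma 2.** In a tight circuit, the three classes depend only on $g$. Moreover, $x|_Z$, $N_A(x)$, $N_B(x)$ and $N_C(x)$ are the same for all $x$ such that $w^x$ has a parse tree containing $g$.

*Proof.* Take such trees for $x$ and $x'$, and replace the left subtree of $g$ in the first by that of the second. The result is a parse tree of $w^y$ for some tight $y$. Since $w^y$ has one variable per factor, the two left classes coincide.

Now $y$ agrees with $x'$ on the left factors and with $x$ on all others. So $x$ and $x'$ agree on every ball lying in factors of both kinds. Also $N_A(x')+N_{B\cup C}(x)=N_{[n]}(y)=\delta$, whence $N_A(x')=N_A(x)$. Repeat for the right subtree. Finally, $N_C=\delta-N_A-N_B$. ∎

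We say that a configuration *fits* $g$ if it has these states on $Z$ and these three count vectors.

## 4 Our Solution

**Theorem 1.** Let $b\ge1$ and $n\ge b+4$, and let the ranks be arbitrary. Put $K=6\lceil\log_2\Pi\rceil$ and assume $H\ge70K^3$. Suppose that a circuit $f$ satisfies $F/\Lambda\le f\le\Lambda F$ on every stochastic input of the chain of order $b$, for some finite $\Lambda$. Then $f$ has size at least
$$\frac{\Pi}{2^{16}K^5}\left(\frac{H}{140K^3}\right)^{b+1}.$$

Since $r\le K$, this matches Proposition 1 up to a factor $K^{O(b)}$.

We will construct a random tight configuration that rarely fits any one balanced gate. The uniform distribution is too weak for this purpose, because its counts on a fixed set fluctuate only by about $\sqrt{\delta_j}$. We instead distribute the balls of most bins by a Pólya urn of total mass $2$ (see [10]). The number that fall in any fixed half of the urn's slots is then exactly uniform. The two largest bins receive separate treatment.

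### 4.1 Choosing a Gate

The following refines the usual choice of a balanced gate [5]. It discounts gates that have a small part.

Place $M$ *markers* on the balls, where $M$ is even. Let $u\ge1$ be an integer such that no ball carries more than $M/2-u$ markers. Suppose the parts $A,B,C$ of a product gate carry $\alpha,\beta,\gamma$ markers. Call
$$\tau\in\{M/2-u+1,\dots,M/2\}$$
*admissible* for the gate if $\max(\alpha,\beta)<\tau\le\alpha+\beta$. Rename the parts $S_1,S_2,S_3$ so that their marker counts satisfy $\mu_1\ge\mu_2\ge\mu_3$.

**Lemma 3.** For each $\tau$ in this range, every parse tree of a tight circuit contains a product gate for which $\tau$ is admissible. A gate has at most $\mu_3$ admissible values. If it has one, then $\mu_1<M/2+u$.

*Proof.* The root carries $M$ markers and each leaf carries fewer than $\tau$. A deepest node carrying at least $\tau$ is the required product gate.

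Assume $\alpha\ge\beta$. Admissible values lie in $(\alpha,\alpha+\beta]$ and in $(\alpha,M/2]$, and $M/2-\alpha\le\gamma/2$. So there are at most $\min(\beta,\gamma)=\mu_3$ of them. If $\tau$ is one, then $\alpha<M/2$ and $\gamma\le M-\tau<M/2+u$. ∎

### 4.2 Removing the Normalization

A circuit might exploit the fact that probabilities sum to one. We neutralize this by giving up one label. Let $\mathcal T$ be the set of tight configurations in which all labels are below $H$ and ball $n$ lies in bin $1$.

**Lemma 4.** Under the hypotheses of Theorem 1, there is a circuit $f_0$, no larger than $f$, whose monomials are exactly the $w^x$ with $x\in\mathcal T$.

*Proof.* Call a state *live* if its label is below $H$, and put $\dagger=(r,H)$. Given positive values $w$, define a chain as follows.

- After a history containing a state that is not live, move to $\dagger$.
- Otherwise, ball $i<n$ takes each live state in bin $j$ with probability $\varepsilon^{1+n(r-j)}$ times the corresponding value of $w$. Ball $n$ takes each live state in bin $1$ with probability $\varepsilon$ times that value. All remaining probability goes to $\dagger$.

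This input is stochastic for small $\varepsilon$, and $\dagger$ is absorbing.

Let $\nu_j$ count the balls $i<n$ in bins $1,\dots,j$. A configuration of positive probability has order in $\varepsilon$ equal to its number of live balls plus $n\sum_{j\le d}\nu_j$. Suppose it is legal.

- If ball $n$ is live, then all balls are live and $\nu_j\ge c_j-1$. The order is at least $k=n+n\sum_{j\le d}(c_j-1)$, with equality exactly on $\mathcal T$.
- Otherwise $\nu_j\ge c_j$, and the order is at least $1+n\sum_{j\le d}c_j>k$.

Hence $\varepsilon^{-k}F\to\sum_{x\in\mathcal T}w^x$. By Lemma 1(a), some circuit $f_0$ no larger than $f$ is within a factor $\Lambda$ of this limit at every positive point. Apply Lemma 1(b) in both directions; the first application shows that $f_0$ is multilinear. ∎

### 4.3 The Hard Distribution

Start with $\delta_j$ balls assigned to bin $j$, for each $j$. We will arrange them in a row. Reserve one ball of bin $1$ for position $n$, any $b$ others for the first $b$ positions, and three more as *spacers*.

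Rename the bins as *colors* $1,\dots,r$ so that the numbers of unreserved balls satisfy $a_1\ge\dots\ge a_r$. Then $\prod_j(1+a_j)\ge2^{-b-4}\Pi$. Set
$$v=\Big\lfloor\frac{a_2}{2K}\Big\rfloor,\qquad u=\max(v,1),\qquad W=4rKu,\qquad J=1+\Big\lfloor\frac{a_1-2Kv}{W}\Big\rfloor .$$
We have $1+a_2\le4Ku$ and $1+a_1\le JW+2Kv\le2JW$. Therefore
$$(1+a_1)(1+a_2)\le32K^3Ju^2. \tag{1}$$

For $\alpha\ge0$ let
$$\psi_\alpha(k)=[t^k](1-t)^{-\alpha}=\prod_{i=1}^k\Big(1+\frac{\alpha-1}{i}\Big).$$
Convolving these sequences adds their subscripts, and $\psi_2(a)=1+a$. Since $\sum_{i\le a}1/i\le\log_2(1+a)$, we also have
$$\psi_\alpha(k)\le1\ \ (0\le\alpha\le1),\qquad \sum_{k\le a}\psi_\alpha(k)=\psi_{1+\alpha}(a)\le e^{\alpha\log_2(1+a)}\ \ (\alpha\ge0). \tag{2}$$

All the following random choices are independent.

**Slots.** For each color $j\ge3$, draw nonnegative integers $k_{j,1},\dots,k_{j,K}$ with sum $a_j$, with probability
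$$\frac1{1+a_j}\prod_{s=1}^K\psi_{2/K}(k_{j,s}).$$
*Slot* $s\in[K]$ consists of the following, in order:

1. $v$ positions, called *sites*, to be colored below;
2. $k_{j,s}$ balls of color $j$, for $j=3,\dots,r$;
3. a spacer, if $s\in\{K/3,2K/3,K\}$;
4. fewer than $u$ balls of color $1$, which make the slot's length a multiple of $u$.

The slots have total length at most $2Ku+4(r-2)Ku+3<W$.

**Shift.** Draw $z$ uniformly from $\{0,\dots,J-1\}$. The row consists of the $b$ initial balls, $zW$ balls of color $1$, the $K$ slots, the unused balls of color $1$, the unused balls of color $2$, and the final ball. All slots lie in the *window* $(b+zW,\,b+(z+1)W]$. We call $z$ together with the $k_{j,s}$ the *layout*.

**Sites.** Number the $Kv$ sites from left to right. For $0\le l<K$, *track* $l$ consists of the sites congruent to $l$ modulo $K$. Divide it into consecutive *groups* of $2^l$ sites, leaving a remainder of fewer than $2^l$. For each group $I$, draw $y_I$ uniformly from $\{0,\dots,|I|\}$ and give color $2$ to its first $y_I$ sites. All other sites get color $1$.

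These steps use at most $(J-1)W+K(u-1)+Kv\le a_1$ balls of color $1$ and at most $Kv\le a_2$ of color $2$. So the row is well defined.

**Labels.** Give every ball a uniform label in $[H-1]$. The resulting configuration $x$ lies in $\mathcal T$.

**Markers.** Each slot contributes $u$ markers, so $M=Ku$. If $v\ge1$, put one on each site. If $v=0$, put the slot's marker where the slot starts; an empty slot starts where the next nonempty one does. In the second case, the spacers ensure that no ball gets more than $K/3$ markers. Since $K\ge6$, Lemma 3 applies in both cases. Draw $\tau$ uniformly from its $u$ possible values.

### 4.4 Performance Analysis

*Proof of Theorem 1.* Let $g$ be a product gate of the circuit $f_0$ of Lemma 4. Let $E_g$ be the event that $x$ fits $g$ and $\tau$ is admissible for $g$. By Lemmas 2–4, $\sum_g\Pr(E_g)\ge1$. We bound a single term.

Put $m=|Z|$. Call $i$ a *change point* if balls $i$ and $i+1$ lie in different parts. In that case $e_i\cap e_{i+1}\subseteq Z$, so there are at most $m$ change points.

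Call a layout *good* if $g$ has an admissible value under it. All three parts then carry markers, so the window contains two change points. We may assume that a good layout exists. Two change points $b<i<i'$ put $i-b+1,\dots,i$ and $i'$ in $Z$, so $m\ge b+1$. Also, the windows are disjoint, so at most $m$ values of $z$ occur in good layouts.

*Step 1: colors $3,\dots,r$.* The counts of these colors on the three parts depend only on the layout. We claim that
$$\Pr(\text{the layout is good and these counts fit }g)\le\frac mJ\,(7K^3)^m\prod_{j\ge3}\frac1{1+a_j}. \tag{3}$$

Fix $z$. The *signature* of a layout records, for each change point, whether it lies before the slots, after them, or in one of them. In the last case it also records that slot's index and starting position, and we call the slot *cut*. There are at most $(2+KW/u)^m\le(5K^3)^m$ signatures.

The signature tells us which change points precede the start of each uncut slot. It therefore determines the part containing all balls and markers of that slot. In a good layout each part has fewer than $(K/2+1)u$ markers, and hence at most $K/2$ uncut slots.

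Fix a signature of a good layout, and fix the numbers $k_{j,s}$ for its cut slots. This determines how many balls of each color $j\ge3$ the cut slots and the reserved balls contribute to each part. Fitting $g$ then prescribes the sum of $k_{j,s}$ over the uncut slots of each part.

Summing the weights $\prod_s\psi_{2/K}(k_{j,s})$ over the uncut slots of one part, subject to a prescribed sum, gives a value of $\psi_\alpha$ with $\alpha\le1$. By (2), this is at most $1$. So the probability of the fixed numbers and the prescribed sums is at most
$$\prod_{j\ge3}\Big(\frac1{1+a_j}\prod_{s\text{ cut}}\psi_{2/K}(k_{j,s})\Big).$$
Now sum over the numbers in the at most $m$ cut slots. By (2), the total is at most
$$e^{(2m/K)\log_2\Pi}\prod_{j\ge3}\frac1{1+a_j}\le e^{m/3}\prod_{j\ge3}\frac1{1+a_j}.$$
Since $5e^{1/3}<7$, summing over signatures and averaging over $z$ proves (3).

*Step 2: color $2$.* Put $\lambda=12K(m+1)$. We claim that, given any good layout,
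$$\Pr(\tau\text{ is admissible and the counts of color }2\text{ fit }g)\le\lambda^2/u^2. \tag{4}$$
This is trivial if $v=0$, so assume $v\ge1$.

Each part $S_i$ contains at least $\mu_i/(m+1)$ consecutive sites. Any $3K2^l$ consecutive sites contain two groups of track $l$. For $i=2,3$, let $l_i\ge0$ be the largest integer with $3K2^{l_i}\le\mu_i/(m+1)$. Then $2^{l_i}\le v<2^K$, so track $l_i$ exists. Choose groups $I_i\subseteq S_i$ and $I_i'\subseteq S_1$ on that track, with $I_2'\ne I_3'$. If there is no such $l_i$, then $\lambda/\mu_i\ge1$ and we omit that pair.

Condition on $y_I$ for all other groups. The colors outside the chosen groups then depend only on the sums $y_{I_i}+y_{I_i'}$. Given these sums, the prescribed count of color $2$ on $S_i$ determines $y_{I_i}$. So the counts fit with probability at most
$$\prod_i\frac{2^{l_i+1}+1}{(2^{l_i}+1)^2}\le\prod_i\frac{2}{2^{l_i}}\le\frac{\lambda^2}{\mu_2\mu_3}.$$
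Independently, $\tau$ is admissible with probability at most $\mu_3/u$. Finally, $\mu_2\ge(Ku-\mu_1)/2>(K/2-1)u/2\ge u$. This proves (4).

*Step 3: labels.* The labels on $Z$ fit with probability at most $(H-1)^{-m}\le(2/H)^m$, independently of everything else. Multiply this by (3) and (4), and use (1) and $m(m+1)^2\le5^m$:
$$\Pr(E_g)\le\Big(\frac{70K^3}{H}\Big)^m\frac{144\cdot32\,K^5\,2^{b+4}}{\Pi}\le\frac{2^{16}K^5}{\Pi}\Big(\frac{140K^3}{H}\Big)^{b+1}.$$
The last step uses $m\ge b+1$ and $H\ge70K^3$. Since $\sum_g\Pr(E_g)\ge1$, the theorem follows. ∎

## 5 Extensions

We now pass from chains to arbitrary graphs, and allow the circuit to be random. Throughout this section $d\ge2$ and $H\ge1$ are fixed, $r$ divides $n$, and $c_j=jn/r$. Implied constants may depend on $d$ and $H$, and $n$ is large.

### 5.1 Preliminaries

**Definition 3.** A *lower estimator with loss* $\epsilon$ is a random circuit $f$ such that, on every nonnegative input, $f\le F$ always and $\mathbb Ef\ge(1-\epsilon)F$. Its size is the largest size of a circuit it uses.

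An exact circuit is a lower estimator with loss $0$.

For $Z\subseteq[n]$, the *pieces* of $Z$ are the components of $G-Z$ and the single vertices of $Z$. Define
$$\sigma(Z)=\Big(\sum_{\text{pieces }P}|P|^2\Big)^{1/2},\qquad \Phi(G)=\min_Z\ q^{|Z|}\sigma(Z)^d .$$
Then $n^{d/2}\le\Phi(G)\le n^d$.

**Theorem 2.** Fix $d\ge2$ and $H\ge1$, and take evenly spaced ranks as above.

(a) On every graph $G$, a lower estimator with loss $1/2$ has size at least $n\Phi(G)/(\log n)^{O(1)}$.

(b) If $G$ has pathwidth at most $b$ and $0<\epsilon\le1/2$, there is a lower estimator with loss $\epsilon$ and size $O_b\big(n\Phi(G)\log^{1+d/2}(n/\epsilon)\big)$.

For the lower bound we will bias connected sets of balls together. The sets must be chosen before we know which vertices a gate deletes. The next lemma provides them.

**Lemma 5.** Let $L\ge2$ be a power of two. There is a multiset $\mathcal F$ of vertex sets with the following properties.

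1. Each vertex lies in $O(L\log^2n)$ members of $\mathcal F$.
2. Whenever $|Z|\le L$, the members contained in a piece of $Z$ satisfy $\sum|P|^2=\Omega\big(\sigma(Z)^2/(L^3\log n)\big)$.

*Proof.* An *$s$-cluster* is a set $P$ with $s\le|P|\le2s$, together with a *root* $\rho$ such that $P\cup\{\rho\}$ is connected. Clusters are *disjoint* if their sets are; roots are unrestricted. A cluster *survives* $Z$ if $P\cup\{\rho\}$ avoids $Z$. Its set then lies in a piece.

A connected graph on $t$ vertices contains $\lfloor t/(2s)\rfloor$ disjoint $s$-clusters. To see this, take a rooted spanning tree and a deepest vertex $\rho$ with at least $s$ proper descendants. Each child subtree of $\rho$ has at most $s$ vertices, so some union of them is an $s$-cluster. Remove it, and repeat while at least $2s$ vertices remain.

Put all singletons in $\mathcal F$. Then do the following for all powers of two $s,k\le n$ with $k\ge L$. Call a vertex a *hub* if it is the root of $2k$ disjoint $s$-clusters. Choose $L+1$ hubs, or all of them if there are fewer, and add one such family for each. Also add a largest family of disjoint $s$-clusters whose roots are not hubs. We have added $O(L\log^2n)$ families of disjoint sets, which gives property 1.

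Let $|Z|\le L$. We claim that if $G-Z$ contains $4Lk$ disjoint $s$-clusters, then at least $k$ of the added $s$-clusters survive. If a chosen hub lies outside $Z$, at least $2k-L\ge k$ clusters of its family survive. Otherwise every hub was chosen and lies in $Z$. The last family then has at least $4Lk$ members. Each vertex of $Z$ lies in at most one of their sets and is the root of at most $2k-1$ of them. So at least $2Lk$ survive, proving the claim.

Grouping the pieces by size, we find a power of two $t$ and $p$ pieces with sizes in $[t,2t)$ such that $pt^2=\Omega(\sigma(Z)^2/\log n)$. If $t<8L^2$, the singletons contribute $n\ge pt^2/(8L^2)$, which suffices.

Otherwise put $s=t/(8L^2)$, and let $k$ be the largest power of two not exceeding $Lp$. The $p$ pieces contain $4L^2p\ge4Lk$ disjoint $s$-clusters. By the claim, the survivors contribute at least $ks^2\ge pt^2/(128L^3)$. ∎

We use three standard probabilistic facts.

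- **Hoeffding's inequality** [12]. A sum of independent variables with ranges of lengths $\ell_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum\ell_i^2)$. The same holds for the lower tail.
- **Ball's theorem** [11]. If the $U_i$ are independent and uniform on $[-\frac12,\frac12]$ and $\gamma\ne0$, then $\sum\gamma_iU_i$ has density at most $\sqrt2/\|\gamma\|_2$.
- **Local limit bounds.** Throw $t$ independent balls, each with probability at least $1/(2r)$ for every bin. The count vector takes any given value with probability $O((1+t)^{-d/2})$. If its mean is integral and $t$ is large, it equals its mean with probability $\Omega(t^{-d/2})$.

The last fact follows by Fourier inversion in the first $d$ coordinates. The characteristic function has modulus at most $e^{-\Omega(t|\theta|^2)}$ on $[-\pi,\pi]^d$. This gives the upper bound and makes the region $|\theta|>t^{-2/5}$ negligible. On the remaining region, the centered characteristic function is $(1+O(t^{-1/5}))e^{-\theta^\top\Sigma\theta/2}$, where the covariance $\Sigma$ has norm $O(t)$. This gives the lower bound.

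### 5.2 Updated Lower Bound

*Proof of Theorem 2(a).* Let $L$ be the least power of two with $L\ge(2d+1)\log_2n$. Take $\mathcal F$ from Lemma 5, and let $D=O(\log^3n)$ bound the number of members containing any vertex.

Independently for each $P\in\mathcal F$, draw $\xi_P\in\mathbb R^r$ whose first $d$ coordinates are independent and uniform on $[-\frac12,\frac12]$, and whose coordinates sum to zero. Set
$$\pi_i=\frac1r\mathbf 1+\eta\sum_{P\in\mathcal F}\Big(\mathbf 1_{i\in P}-\frac{|P|}n\Big)\xi_P,\qquad \eta=\frac1{2r^2DL}.$$
The coefficients in the sum have total absolute value at most $2D$. So $\pi_i$ is a probability vector with entries between $1/(2r)$ and $(1+1/L)/r$. Moreover $\sum_i\pi_i=\delta$.

Given $\xi$, draw the balls independently, with the bin of ball $i$ distributed as $\pi_i$ and its label uniform. By the local limit bounds, the resulting $x$ is tight with probability $\Omega(n^{-d/2})$.

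*Reduction to one tight circuit.* By Lemma 1(b), all monomials of the estimator come from legal configurations. Fix a legal $y$, set the variables of $w^y$ to $1$, and set all others to $0$. This input shows that the coefficient of $w^y$ is at most $1$ and has mean at least $1/2$. So it is nonzero with probability at least $1/2$. By averaging, some circuit $f$ of the estimator satisfies
$$\Pr(x\text{ is tight and }w^x\text{ occurs in }f)=\Omega(n^{-d/2}).$$

Multiply each vertex variable of bin $j$ by $\varepsilon^{r-j}$. A legal monomial then has order at least $\sum_{j\le d}c_j$, with equality exactly when it is tight. Lemma 1(a) gives a tight circuit $f_0$, no larger than $f$, that retains all tight monomials of $f$.

Put two markers on each ball, take $u=\lfloor n/2\rfloor$, and draw $\tau$ uniformly. With $E_g$ defined as before, Lemmas 2 and 3 give $\sum_g\Pr(E_g)=\Omega(n^{-d/2})$. It remains to prove that
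$$\Pr(E_g)\le n^{-d/2}\,\frac{(\log n)^{O(1)}}{n\Phi(G)}. \tag{5}$$
Since $\Phi(G)\le n^d$, terms of size $O(n^{-2d-1})$ may be ignored.

*Bounding one gate.* If $|Z|>L$, the states on $Z$ fit with probability at most $((1+1/L)/q)^L=O(n^{-2d-1})$. So assume that $|Z|\le L$ and that $g$ has an admissible value. By Lemma 3,
$$n/3\le|S_1|<3n/4,\qquad |S_2|>n/8,\qquad |S_3|\ge1,$$
and $\tau$ is admissible with probability $O(|S_3|/n)$, independently of $x$.

Given $\xi$, first expose the states on $Z$, and then apply the local limit bound to the three sets $S_i\setminus Z$. Since $d\ge2$ and $1+|S_3\setminus Z|\ge|S_3|/L$, we get
$$\Pr(x\text{ fits }g\mid\xi)=O\big(q^{-|Z|}\,n^{-d}\,L/|S_3|\big). \tag{6}$$

By Hoeffding's inequality, this probability is also $O(n^{-2d-1})$ unless each of the first $d$ coordinates of $\sum_{i\in S_1}\pi_i$ lies within $O(\sqrt{n\log n})$ of the count prescribed by $g$. These coordinates are independent. Up to an additive constant, coordinate $j$ equals
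$$\eta\sum_P\gamma_P\,\xi_{P,j},\qquad \gamma_P=|P\cap S_1|-|P||S_1|/n .$$

If two adjacent vertices lie outside $Z$, their own factors are in the same class as their edge. Hence every piece of $Z$ lies within one part. A member $P$ contained in a piece is thus inside $S_1$ or disjoint from it, so $|\gamma_P|\ge|P|/4$. Lemma 5 gives $\eta\|\gamma\|_2\ge\sigma(Z)/(\log n)^{O(1)}$.

By Ball's theorem, all $d$ coordinates are close enough with probability at most $(\sqrt n/\sigma(Z))^d(\log n)^{O(1)}$. Multiplying this by (6) and by $O(|S_3|/n)$ yields
$$\Pr(E_g)\le n^{-d/2}\,\frac{(\log n)^{O(1)}}{n\,q^{|Z|}\sigma(Z)^d}+O(n^{-2d-1}),$$
which proves (5). ∎

### 5.3 Algorithm and Performance Analysis

The matching algorithm discards surplus balls relative to a quota that grows as balls are thrown. Reordering the input to keep a dynamic program near a straight line is a known device in integer programming [14], and random orders are used this way for knapsack [13]. We apply it to whole pieces.

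**Algorithm 1.**

1. Take $Z$ attaining $\Phi(G)$. Put $\sigma=\sigma(Z)$ and $\Gamma=\lceil\sigma(4+\sqrt{\ln(dn^2/\epsilon)})\rceil$.
2. Order the pieces by independent uniform times in $[0,1]$. Within a piece, follow an ordering of $G$ that witnesses pathwidth at most $b$.
3. For each assignment of states to $Z$, throw the balls in this order. Track the boundary set of the current piece and counters $y_1,\dots,y_d$, initially zero.
4. When a ball lands in bin $j'$, replace each $y_j$ by $\min(\Gamma,\ y_j+\mathbf 1_{j'\le j}-j/r)$. Discard the entry if some $y_j<-\Gamma$.
5. Return the total weight of the configurations that finish with all $y_j\ge0$.

*Proof of Theorem 2(b).* The counters are multiples of $1/r$ in $[-\Gamma,\Gamma]$, so there are $O_b(nq^{|Z|}\Gamma^d)$ transitions. Each multiplies in the new ball's own factor and, if the ball is outside $Z$, its edges to $Z$ and to earlier balls of its piece. This takes $O(1+b+|Z|)=O_b(\log n)$ gates. Edges inside $Z$ are multiplied in once per assignment. The size bound follows.

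Call $\mathbf 1_{j'\le j}-j/r$ the ball's $j$th *increment*. A configuration is legal exactly when, for each $j$, these increments have nonnegative total. At any time, $y_j$ is the minimum of the total so far and of $\Gamma$ plus the sum over any final run of balls. So only legal configurations are counted, each at most once. A legal configuration is counted provided that no run of consecutive balls has increment sum below $-\Gamma$.

Fix a legal configuration and $j$. A run consists of portions of at most two pieces, each of size at most $\sigma$, and all pieces whose times lie between theirs. Fix the two pieces and condition on their times. The other pieces fall between them independently and with equal probability. Their contribution has mean at least $-2\sigma$, and piece $P$ contributes a variable with range of length at most $|P|$.

By Hoeffding's inequality, some run with these end pieces has sum below $-\Gamma$ with probability at most $\epsilon/(dn^2)$. A union bound over $j$ and the end pieces shows that each legal configuration is counted with probability at least $1-\epsilon$. ∎

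If $Z$ has $p$ pieces, then $\sigma(Z)^2\ge n^2/p$. Adding a vertex of degree at most $\Delta$ to $Z$ creates at most $\Delta$ new pieces. These observations give the following values for graphs of bounded pathwidth.

| Graph | $\Phi(G)$ | Optimal size at loss $1/2$, up to polylogarithmic factors |
|---|---|---|
| Connected, bounded degree | $\Theta(n^d)$ | $n^{d+1}$ |
| Disjoint paths of $\ell$ vertices each | $\Theta((n\ell)^{d/2})$ | $n(n\ell)^{d/2}$ |
| Star | $\Theta(n^{d/2})$ | $n^{1+d/2}$ |

In the first row, the exact spilling algorithm already attains the optimum, even for $H=1$. The second row shows that every exponent between $1+d/2$ and $d+1$ occurs among graphs of pathwidth one.

## 6 Conclusion

For time-inhomogeneous chains of fixed order with polylogarithmically many or more values per bin, the product of the rank gaps is the true cost of sum–product computation, whatever the number and spacing of the ranks. For fixed $d\ge2$ and evenly spaced ranks, randomized one-sided approximation saves more than polylogarithmic factors over spilling only when deleting a few vertices breaks the graph into small components.

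The restriction to sum–product circuits is necessary. For fixed $d$ and $b$, multiplying polynomial transfer matrices in a balanced tree by the fast Fourier transform takes $q^{O(1)}n^d(\log n)^{O(1)}$ operations, but uses cancellation (compare [15]). Our bounds also do not cover division, or special chains such as the random walks in the experiments of [1].

We leave two questions open. Does Theorem 1 hold for constant $H$ and arbitrary ranks? And for large fixed $d$, does *exact* sum–product computation need $n^{d+1-o(1)}$ gates even on graphs with small $\Phi(G)$?

## References

[1] R. Galgana, A. Greenwald and T. Oyakawa, *A dynamic programming algorithm to compute joint distribution of order statistics on graphs*, arXiv:2111.10939 (2021).

[2] C. G. Boncelet Jr., *Algorithms to compute order statistic distributions*, SIAM J. Sci. Stat. Comput. 8 (1987), 868–876.

[3] H. M. Kiah, A. Vardy and H. Yao, *Computing permanents on a trellis*, arXiv:2107.07377 (2021).

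[4] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM 29 (1982), 874–897.

[5] L. G. Valiant, *Negation can be exponentially powerful*, Theoret. Comput. Sci. 12 (1980), 303–314.

[6] S. Jukna, *Lower bounds for tropical circuits and dynamic programs*, arXiv:1406.3065 (2014).

[7] B. Komarath, A. Pandey and C. S. Rahul, *Monotone arithmetic complexity of graph homomorphism polynomials*, ICALP (2022).

[8] K. Kluk and J. Nederlof, *Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width*, arXiv:2512.23121 (2025).

[9] T. Korhonen, *Lower bounds on dynamic programming for maximum weight independent set*, ICALP (2021).

[10] D. Blackwell and J. B. MacQueen, *Ferguson distributions via Pólya urn schemes*, Ann. Statist. 1 (1973), 353–355.

[11] K. Ball, *Cube slicing in $\mathbb R^n$*, Proc. Amer. Math. Soc. 97 (1986), 465–473.

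[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.

[13] K. Bringmann and A. Cassis, *Faster 0-1-knapsack via near-convex min-plus-convolution*, ESA (2023).

[14] F. Eisenbrand and R. Weismantel, *Proximity results and faster algorithms for integer programming using the Steinitz lemma*, SODA (2018).

[15] D. Tarlow, K. Swersky, R. S. Zemel, R. P. Adams and B. J. Frey, *Fast exact inference for recursive cardinality models*, UAI (2012), arXiv:1210.4899.
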